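# One Draw or Two? Exact Regret for Distributionally Robust Optimization with $f$-divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit mirror descent for distributionally robust optimization draws one of $n$ examples per iteration and gives it to both players. We ask what this sharing costs. For every smooth $f$-divergence ball of radius $\rho/n$, we find the minimax regret of the reweighting player over $T\gg n$ rounds, including its leading constant. With a shared draw it is $\sqrt{2\rho T}$. With an independent draw for each player it falls to $\sqrt{(\log 2-\frac12)\rho T}$ as long as $T\ll n^2$, and it returns to $\sqrt{2\rho T}$ once $T\gg n^2$. The smaller constant is attained by following a leader that weights recent observations more heavily. This method uses no importance weights or projections, and takes $O(1)$ expected time per update for all of these divergences.

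## 1 Introduction

A common way to solve a stochastic saddle point problem is to let two online learners play each other and add their regret bounds. If both use the same random samples, each faces an opponent who knows its estimation errors. Standard regret bounds do not distinguish this opponent from one who samples independently. We show that the optimal bounds do, and we compute the difference.

Our setting is that of Namkoong and Duchi [15]. Fix $\rho>0$ and a closed convex $f:\mathbb R_+\to[0,\infty]$ that is $C^3$ near $1$, with $f(1)=f'(1)=0$ and $f''(1)=1$. Every Cressie–Read divergence qualifies, including $\chi^2$, KL and empirical likelihood. The robust problem is

$$\operatorname*{minimize}_{x\in\mathcal X}\ \max_{p\in\mathcal P}\ p^\top\ell(x),\qquad \mathcal P:=\Big\{p\in\mathbb R^n_+:\ \mathbf 1^\top p=1,\ \sum_{i=1}^n f(np_i)\le\rho\Big\}.\tag{1}$$

Their algorithm samples an index from the current weights $p_t$. The $p$-player evaluates the loss at this index, and the $x$-player evaluates a subgradient at the same index. Using two independent indices would still take one loss and one subgradient per iteration.

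To compare the two designs, we consider the game that the $p$-player, or *learner*, faces. In round $t$ the learner chooses $p_t\in\mathcal P$, and an opponent simultaneously chooses $\ell_t\in[0,1]^n$. Indices $I_t,J_t\sim p_t$ are then drawn. The learner observes $(I_t,J_t,\ell_{t,I_t})$ and the opponent observes $J_t$. In the **shared** game $J_t=I_t$, and in the **separate** game the two draws are independent. Both sides may randomize privately. With $\mathrm{Reg}(p):=\sum_{t=1}^T\ell_t^\top(p-p_t)$, the minimax regret and pseudo-regret are

$$\mathfrak R:=\inf_{\text{learner}}\sup_{\text{opponent}}\mathbb E\max_{p\in\mathcal P}\mathrm{Reg}(p),\qquad \overline{\mathfrak R}:=\inf_{\text{learner}}\sup_{\text{opponent}}\max_{p\in\mathcal P}\mathbb E\,\mathrm{Reg}(p).$$

The first quantity is the one that controls the optimality gap in (1).

**Theorem 1.** *Let $n\to\infty$ and $T/n\to\infty$. Then the following limits hold.*

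| Game | $\lim\mathfrak R/\sqrt{\rho T}$ | $\lim\overline{\mathfrak R}/\sqrt{\rho T}$ |
|---|---|---|
| shared | $\sqrt2$ | $1/\sqrt2$ |
| separate, $T/n^2\to0$ | $\sqrt{\log2-1/2}\approx0.4395$ | $\sqrt{\log2-1/2}$ |
| separate, $T/n^2\to\infty$ | $\sqrt2$ | $1/\sqrt2$ |

In the middle row, a second draw divides the number of rounds needed for a given average regret by $2/(\log 2-\frac12)\approx10.35$. This row also covers the statistically relevant accuracies. There the error $T^{-1/2}$ is below the variance term of order $n^{-1/2}$ that motivates (1), and above the remainder of order $1/n$ in its generalization bound [15, Eqs. (2) and (4)].

The closest earlier result is the pseudo-regret bound $\sqrt{2\rho T}$ of [15] for Cressie–Read orders in $[0,1]$. By Theorem 1, it is twice the minimax pseudo-regret of the shared game. Nemirovski et al. [16] show how to pass from fixed comparators to duality gaps at the cost of a constant factor. Zhang et al. [21] stress that the weight player in group robust optimization has a non-oblivious opponent. Later work on (1) concerns rates and the dependence on the radius [3, 13]. Our game is an instance of mediator feedback, for which Eldowa et al. [4] give bounds that are tight up to logarithms on several finite policy classes. With full information, the exact minimax regret on the Euclidean ball is known [1]. We know of no earlier sharp constant for the game on $\mathcal P$, nor of a separation between shared and separate draws.

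We describe the algorithm in Section 2 and state the bounds that make up Theorem 1 in Section 3. Section 4 gives the constant-time implementation. Proofs are in Appendix A.

## 2 A weighted leader algorithm for the minimax problem

We write $\|\cdot\|$ for the Euclidean norm, $\Pi:=I-\mathbf 1\mathbf 1^\top/n$, $\mathcal B:=\{h:\mathbf 1^\top h=0,\ \|h\|\le1\}$ and $g_t:=2\ell_t-\mathbf 1$. Constants $C_0$ depend only on $(f,\rho)$, while constants $C$ may also depend on fixed tuning parameters. Neither depends on $n$ or $T$, and both may change from line to line. We always take $n$ sufficiently large.

The set $\mathcal P$ is close to a Euclidean ball. For constants $K,K'$ and $h\in\mathcal B$, define

$$\beta:=\sqrt{2\rho}-\frac{K'}{\sqrt n},\qquad u_i(h):=\frac{\beta h_i}{1+K\beta|h_i|},\qquad P_i(h):=\frac{1+u_i(h)}{\sum_j(1+u_j(h))}.\tag{2}$$

**Lemma 1.** *There are $K\ge2$ and $K'$, depending only on $(f,\rho)$, for which the following hold.*

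*(i) Every $p\in\mathcal P$ satisfies $\|np-\mathbf 1\|\le C_0$ and $D_{\rm kl}(p\|\mathbf 1/n)\le C_0/n$.*

*(ii) For $h\in\mathcal B$, we have $P(h)\in\mathcal P$ and $\|nP(h)-\mathbf 1-\sqrt{2\rho}\,h\|_1\le C_0$.*

*(iii) For $y\in\mathbb R^n$, we have $\big|\max_{p\in\mathcal P}y^\top(np-\mathbf 1)-\sqrt{2\rho}\,\|\Pi y\|\big|\le C_0\|y\|_\infty$.*

Our method plays in the direction of a weighted sum of its observations. Given $\delta\in(0,\frac12)$, define $c>0$ and an increasing function $r:[0,1]\to[\delta,1-\delta]$ by

$$c^2=\int_\delta^{1-\delta}\frac{2u\,du}{(1+u)^2},\qquad \int_\delta^{r(s)}\frac{2u\,du}{(1+u)^2}=c^2s.$$

As $\delta\to0$, we have $c^2\to2\log2-1$. Set

$$w(s):=\frac{c}{1-r(s)},\qquad v(s):=\frac{r(s)^2}{1-r(s)^2},\qquad \gamma:=\sqrt{v(0)}.\tag{3}$$

Differentiating shows that $v'=w^2$. We abbreviate $w_t=w(t/T)$ and $v_t=v(t/T)$.

---
**Algorithm 1** Weighted Leader

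1. Input: $\delta\in(0,\frac12)$. Set $S_0=0$ and $D_0=\gamma$.
2. For $t=1,\dots,T$:
   - Set $h_t=S_{t-1}/D_{t-1}$ and play $p_t=P(h_t)$.
   - Observe $\ell_{t,I_t}$. Let $Y_t=1$ with probability $\ell_{t,I_t}$, and $Y_t=-1$ otherwise.
   - Set $z_t=Y_t\Pi e_{I_t}/\sqrt T$, $\ S_t=S_{t-1}+w_tz_t$ and $D_t=\sqrt{\gamma^2+\|S_t\|^2}$.
---

Normalized sums appear in the minimax strategy of [1], and leaders are known to benefit from curved constraint sets [6]. Increasing learning rates [12] and shrinking past estimates [14] are known ways to create negative regret terms. The point of the schedule (3) is that sampling noise keeps such a term large enough to match the lower bound exactly.

## 3 Regret bounds

### 3.1 Separate draws when $T\ll n^2$

Let $\mu_t:=\Pi g_t/(n\sqrt T)$, the mean of $z_t$ under uniform sampling. Let $X_t:=\sum_{s\le t}w_s\mu_s$ be the signal in $S_t$. An opponent with its own draws learns too little to cancel the noise $S_t-X_t$, so signal and noise remain nearly orthogonal.

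**Lemma 2.** *Let $n\le T\le n^2$. In the separate game, Algorithm 1 satisfies, for every opponent and every $t$,*

$$\mathbb E\,\Big|D_t-\sqrt{v_t+\|X_t\|^2}\Big|\le C\sqrt T/n.$$

The proof, in Appendix A.2, bounds bias by information in the manner of Russo and Zou [19]. The opponent collects $O(T/n)$ nats about a noise vector with $n$ coordinates, which explains the threshold $T=n^2$. In Appendix A.3 we deduce the following bound, which controls the regret both in expectation and in probability.

**Theorem 2.** *For each $\epsilon>0$ there are $\delta$ and $C$ such that, for $n\le T\le n^2$ and every opponent in the separate game, Algorithm 1 satisfies*

$$\mathbb E\bigg(\frac{\max_{p\in\mathcal P}\mathrm{Reg}(p)}{\sqrt{\rho T}}-\sqrt{\log2-\tfrac12}-\epsilon\bigg)_+\le\frac{C\sqrt T}{n}.$$

To apply this to (1), let $\mathcal X$ be compact and convex. Let each $\ell_i:\mathcal X\to[0,1]$ be convex, with subgradients of dual norm at most $L$. The $x$-player runs mirror descent on $\ell_{J_t}$, using a $1$-strongly convex mirror map and stepsize $(R/L)\sqrt{2/T}$. Here $R^2$ bounds the Bregman divergence of a minimizer $x^\star$ from $x_1$.

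**Corollary 1.** *Under the conditions of Theorem 2, the average $\hat x=\frac1T\sum_tx_t$ satisfies, in every dimension,*

$$\mathbb E\max_{p\in\mathcal P}p^\top\ell(\hat x)-\max_{p\in\mathcal P}p^\top\ell(x^\star)\le\frac{\sqrt2RL+\big(\sqrt{\log2-1/2}+\epsilon\big)\sqrt\rho}{\sqrt T}+\frac Cn.$$

### 3.2 Arbitrary opponents

For long horizons the approximation in Lemma 1 is too coarse, and we regularize on $\mathcal P$ directly. The learner in Appendix A.4 centers its loss estimates, as in [22]. On the few coordinates that are far from $1/n$, it uses implicit exploration [10, 17].

**Theorem 3.** *In both games, as $n\to\infty$ with $T\ge n$,*

$$\overline{\mathfrak R}\le(1+o(1))\sqrt{\rho T/2},\qquad \mathfrak R\le(1+o(1))\sqrt{2\rho T}.$$

### 3.3 Lower bounds

We call the learner *exposed* if the game is shared, or if it is separate and $T/n^2\to\infty$. In the second case the opponent has enough samples to track $p_t$.

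**Theorem 4.** *Let $n\to\infty$ and $T/n\to\infty$.*

*(a) In both games $\overline{\mathfrak R}\ge(1-o(1))\sqrt{(\log2-\frac12)\rho T}$, even if the opponent ignores all draws.*

*(b) If the learner is exposed, then $\overline{\mathfrak R}\ge(1-o(1))\sqrt{\rho T/2}$.*

*(c) If the learner is exposed, then $\mathfrak R\ge(1-o(1))\sqrt{2\rho T}$.*

See Appendices A.5–A.7 for the proof. Part (a) hides a nearly Gaussian vector in the losses, as in Pinsker's bound [18], and amplifies it over time by the same schedule $w$ that the algorithm uses. Part (b) subtracts the learner's current guess from this vector, a device from feedback coding [20] and insider trading [11]. In part (c) the losses follow an unstable dynamical system that the learner's actions control. We adapt the principle that stabilization over a noisy channel requires a minimum signal power [2], and show that the learner pays for this power in regret.

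Since $\overline{\mathfrak R}\le\mathfrak R$, Theorems 2–4 prove Theorem 1. These lower bounds concern the regret game, and are not oracle lower bounds for (1). We leave open the critical scales $T\asymp n$ and $T\asymp n^2$.

## 4 Efficient updates for every $f$

The $O(\log n)$ updates of [15] apply to a truncated and unnormalized $\chi^2$ set. Their updates for other divergences take at least linear time. Algorithm 1 stays in $\mathcal P$ for every $f$ and needs only an array.

Store $A_t=\sum_{s\le t}w_sY_se_{I_s}/\sqrt T$, together with $\mathbf 1^\top A_t$ and $\|A_t\|^2$. Each round changes one entry. Because $S_t=\Pi A_t$ and $\|S_t\|^2=\|A_t\|^2-(\mathbf 1^\top A_t)^2/n$, any single $u_i(h_{t+1})$ is available in constant time.

To sample from $p_{t+1}$, propose a uniform index $i$ and accept it with probability $\frac23(1+u_i)\in[\frac13,1]$. Given the data-independent weights $w_t$ and an $O(n)$ initialization, each round takes $O(1)$ expected arithmetic operations.

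## A Proofs of Regret Bounds

We repeatedly use the Donsker–Varadhan inequality [8, Ch. 4]:

$$\mathbb E_{\mathbb P}U\le D_{\rm kl}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^U.\tag{4}$$

In A.2–A.4, $\mathbb E_t$ conditions on the past and on $(p_t,\ell_t)$.

### A.1 Proof of Lemma 1

Let $F(u)=\sqrt{2f(1+u)}$. Near zero, $F(u)=|u|+O(u^2)$. Away from zero, convexity gives $f(1+u)\ge|u|/C_0$. Hence $|u|\le F(u)+C_0f(1+u)$ for all $u\ge-1$. For $p\in\mathcal P$ we can therefore write

$$np-\mathbf 1=a+a',\qquad \|a\|\le\sqrt{2\rho},\quad \|a'\|_1\le C_0.$$

This proves (i), since $D_{\rm kl}(p\|\mathbf 1/n)\le\|np-\mathbf 1\|^2/n$. It also proves the upper bound in (iii), since $y^\top(np-\mathbf 1)=(\Pi y)^\top(a+a')$.

For (ii), choose $K\ge2$ so that $F(u)\le|u|(1+K|u|)$ for $|u|\le2/K$. Whenever $0\le\beta\le\sqrt{2\rho}$, definition (2) gives

$$|u_i|<1/K,\qquad |u_i|(1+K|u_i|)\le\beta|h_i|,\qquad \|u-\beta h\|_1\le2K\rho.$$

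As $\mathbf 1^\top h=0$, we get $|\mathbf 1^\top u|\le2K\rho$, and so $|nP_i(h)-1-u_i|\le C_0/n$. Thus $F(nP_i(h)-1)\le\beta|h_i|+K'/n$ for a constant $K'$ that does not depend on $\beta$. Taking Euclidean norms gives

$$\Big(2\sum_if(nP_i(h))\Big)^{1/2}\le\beta+K'/\sqrt n=\sqrt{2\rho},$$

so $P(h)\in\mathcal P$. The $\ell_1$ bound follows from these estimates and $(\sqrt{2\rho}-\beta)\|h\|_1\le K'$. Finally, applying (ii) to $h=\Pi y/\|\Pi y\|$ gives the lower bound in (iii); the case $\Pi y=0$ is trivial. ∎

### A.2 Proof of Lemma 2

Put $\zeta=\sqrt T/n\in[n^{-1/2},1]$. We have $\|z_t\|^2=(1-1/n)/T$ and $\mathbb E_tz_t=\Pi(p_t\circ g_t)/\sqrt T$, where $\circ$ is the entrywise product. Let $\xi_t=z_t-\mathbb E_tz_t$. By Lemma 1(i), for every predictable vector $a$,

$$\|\mathbb E_tz_t-\mu_t\|\le\frac{C\zeta}T,\qquad \mathbb E_t(a^\top\xi_t)^2\le\frac{C\|a\|^2}{nT},\qquad \|\xi_t\|^2=\frac{1+O(n^{-1/2})}T.\tag{5}$$

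Write $W_t=S_t-X_t$, $\bar D_t=\sqrt{v_t+\|X_t\|^2}$ and $U=X_t^\top W_t/\bar D_t$. Then

$$|D_t-\bar D_t|\le\frac{|D_t^2-\bar D_t^2|}{\bar D_t}\le\frac{\big|\|W_t\|^2+\gamma^2-v_t\big|}{\gamma}+2|U|.\tag{6}$$

For the first term, let $M_t=\sum_{s\le t}w_s\xi_s$. Then $\|W_t-M_t\|\le C\zeta$, $\mathbb E\|M_t\|^2\le C$, and

$$\|M_t\|^2=\sum_{s\le t}w_s^2\|\xi_s\|^2+2\sum_{s\le t}w_sM_{s-1}^\top\xi_s.$$

By (5) and $v'=w^2$, the first sum equals $v_t-\gamma^2+O(n^{-1/2})$. The second is a martingale with variance at most $C/n$. So the first term of (6) has mean at most $C\zeta$.

For the second term, let $\mathbb P$ be the law of the game. Let $\mathbb Q$ be its law when the strategies are unchanged but all indices are drawn uniformly and independently. The chain rule and Lemma 1(i) give $D_{\rm kl}(\mathbb P\|\mathbb Q)\le CT/n=Cn\zeta^2$.

Under $\mathbb Q$, the whole loss sequence is independent of $(I_s)_s$ and of the learner's rounding coins. This is where we use separate draws. Conditionally on the losses, the $z_s$ are therefore independent with means $\mu_s$. The vector $a=X_t/\bar D_t$ is then fixed and centered, with $\|a\|\le1$ and $\|a\|_\infty\le C\zeta$. Hence $U=\sum_{s\le t}w_sa^\top(z_s-\mu_s)$ is a sum of independent centered terms, each bounded by $C/n$, with total variance at most $C/n$. It follows that

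$$\mathbb E_{\mathbb Q}e^{\lambda|U|}\le2e^{C\lambda^2/n}\qquad(0\le\lambda\le n).$$

Apply (4) with $\lambda=n\zeta$. Since $n\zeta^2\ge1$, we obtain $\mathbb E_{\mathbb P}|U|\le C\zeta$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Let $\mathcal E$ denote any random variable with $\mathbb E|\mathcal E|\le C\zeta$. Lemma 1(ii), Lemma 1(iii) and (5) give

$$\Lambda:=\frac{\max_p\mathrm{Reg}(p)}{\sqrt{\rho T/2}}\le\Big\|\sum_t\mu_t\Big\|-\sum_th_t^\top\mu_t+C\zeta=\Big\|\sum_t\mu_t\Big\|-\sum_th_t^\top z_t+\mathcal E.$$

Set $\alpha_t=1/w_t-1/w_{t+1}\ge0$ for $t<T$, and $\alpha_T=1/w_T$. Then $\sum_t\alpha_t=1/w_1$ and $\sum_t\mu_t=\sum_t\alpha_tX_t$. Concavity of the square root gives

$$D_t\le D_{t-1}+w_th_t^\top z_t+\frac{w_t^2}{2TD_{t-1}}.$$

Dividing by $w_t$ and summing by parts yields

$$\Lambda\le\frac\gamma{w_1}+\sum_{t=1}^T\Big[\frac{w_t}{2TD_{t-1}}-\alpha_t\big(D_t-\|X_t\|\big)\Big]+\mathcal E.$$

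Since $D_t,\bar D_t\ge\gamma$, Lemma 2 lets us replace each $D_t$ by $\bar D_t$. Shifting the index in the first summand costs $C/T$. For $t<T$ we have $\alpha_t=\alpha(t/T)/T+O(T^{-2})$, where

$$\alpha:=-(1/w)'=\frac{c(1+r)^2}{2r}.$$

Put $y_t=\bar D_t-\|X_t\|\in(0,\sqrt{v_t}]$, so that $2\bar D_t=(v_t+y_t^2)/y_t$. We arrive at

$$\Lambda\le\frac\gamma{w_1}+\frac1T\sum_{t<T}\Big[\frac{w_ty_t}{v_t+y_t^2}-\alpha(t/T)\,y_t\Big]+\mathcal E.\tag{7}$$

At a fixed time, the function $y\mapsto wy/(v+y^2)-\alpha y$ is concave on $[0,\sqrt v]$. At the point $y=r/(1+r)$ of this interval,

$$v+y^2=\frac{2r^2}{(1-r)(1+r)^2},\qquad v-y^2=r(v+y^2).$$

The derivative $w(v-y^2)/(v+y^2)^2-\alpha$ thus vanishes there, and the maximum value is $c(1-r^2)/(2r)$. Up to $C/T$, the average in (7) is therefore at most

$$\int_0^1\frac{c(1-r(s)^2)}{2r(s)}\,ds=\frac1c\int_\delta^{1-\delta}\frac{1-r}{1+r}\,dr.$$

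As $\delta\to0$, this tends to $\sqrt{2\log2-1}$, while $\gamma/w_1\le\gamma/c\to0$. Theorem 2 follows.

For the corollary, $x_t$ depends only on $J_1,\dots,J_{t-1}$, so $\ell_t=\ell(x_t)$ defines an opponent in the separate game. By convexity and $p_t\in\mathcal P$, the optimality gap is at most

$$\frac1T\max_p\mathrm{Reg}(p)+\frac1T\sum_tp_t^\top\big(\ell(x_t)-\ell(x^\star)\big).$$

For stochastic mirror descent with stepsize $\eta$, the last sum has mean at most $R^2/\eta+\eta L^2T/2$ [16]. Our stepsize makes this $RL\sqrt{2T}$. ∎

### A.4 Proof of Theorem 3

Fix a small $\delta>0$, and set $\eta=\sqrt{2\rho/T}/n$ and $\nu=1/\sqrt{nT}$. Call $i$ *regular* in round $t$ if $|np_{t,i}-1|\le\delta$. By Lemma 1(i), at most $C$ indices are irregular. Define

$$\hat g_{t,i}=\frac{g_{t,i}\mathbf 1\{I_t=i\}}{p_{t,i}}\quad(i\text{ regular}),\qquad \hat g_{t,i}=1-\frac{(1-g_{t,i})\mathbf 1\{I_t=i\}}{p_{t,i}+2\nu}\quad(i\text{ irregular}).$$

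With $f_1(x)=x\log x-x+1$, the learner plays the maximizer $p_t$ over $\mathcal P$ of

$$G_t(p)=\eta n\sum_{s<t}\hat g_s^\top p-\sum_i(f+\delta f_1)(np_i).$$

The entropy term makes $p_t$ strictly positive, and the regularizer lies in $[0,\rho+C_0\delta]$. Telescoping $G_t(p_t)$, as usual for regularized leaders [9, Ch. 28], gives for all $p\in\mathcal P$

$$\eta n\sum_t\hat g_t^\top(p-p_t)\le\rho+C_0\delta+\sum_t\Big[\eta n\,\hat g_t^\top(p_{t+1}-p_t)-\big(G_t(p_t)-G_t(p_{t+1})\big)\Big].$$

By optimality of $p_t$, the difference $G_t(p_t)-G_t(p_{t+1})$ dominates a sum of coordinatewise Bregman divergences. We keep those of $f$ on regular coordinates and those of $\delta f_1$ on irregular ones, and maximize over each coordinate of $p_{t+1}$ separately. Write $a=\eta\hat g_{t,i}$ and $x=np_{t,i}$.

- A regular coordinate has $|a|\le\delta/2$. It contributes at most $(1+C_0\delta)a^2/2$, since $f''\ge1-C_0\delta$ on $[1-2\delta,1+2\delta]$. Also, $\mathbb E_t\hat g_{t,i}^2\le n/(1-\delta)$.
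- An irregular coordinate has $a\le\delta$. It contributes at most $\delta x(e^{a/\delta}-1-a/\delta)\le xa^2/\delta$, which has mean at most $C\eta^2n$.

Consequently,

$$\mathbb E\max_p\sum_t\hat g_t^\top(p-p_t)\le(1+C_0\delta+o(1))\sqrt{2\rho T}.\tag{8}$$

Now split $g_t-\hat g_t=\xi_t+\chi_t$ into its regular and irregular coordinates. For $l\in[0,2]$ we have $\nu l/(p+2\nu)\le\log(1+\nu l/p)$. Taking $l=1-g_{t,i}$ shows that $\mathbb E_te^{\nu\chi_{t,i}}\le1$. Inequality (4) on $\{1,\dots,n\}$, Lemma 1(i) and Jensen's inequality then give

$$\mathbb E\max_p\,p^\top\sum_t\chi_t\le\frac{C}{n\nu}.$$

Moreover, $-\mathbb E_t\,p_t^\top\chi_t\le C\nu$. The irregular errors thus contribute $O(\sqrt{T/n})$ in total.

The $\xi_t$ are martingale differences, so they contribute nothing in expectation for fixed $p$. Since $2\,\mathrm{Reg}(p)=\sum_tg_t^\top(p-p_t)$, the pseudo-regret bound follows from (8).

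For the regret we must add $\mathbb E\max_pM^\top(p-\mathbf 1/n)$ to (8), where $M=\sum_t\xi_t$. We have $\mathbb E\|M\|^2\le n^2T/(1-\delta)$. Rosenthal's inequality [7] gives

$$\mathbb EM_i^4\le C\,\mathbb E\Big(\sum_t\mathbb E_t\xi_{t,i}^2\Big)^2+C\sum_t\mathbb E\xi_{t,i}^4\le C(n^2T^2+n^3T),$$

so $\mathbb E\|M\|_\infty\le Cn^{3/4}\sqrt T$. By Lemma 1(iii), the added term is at most $(1+C_0\delta+o(1))\sqrt{2\rho T}$. Letting $\delta\to0$ completes the proof. ∎

### A.5 A family of opponents

Fix a learner. Rescale each $p$ to $q=\sqrt{n/(2\rho)}\,(np-\mathbf 1)$. Let $\mathcal K$ be the image of $\mathcal P$, and let $\sigma(y)=\max_{q\in\mathcal K}q^\top y$. By Lemma 1,

$$\|q\|\le C_0\sqrt n\quad(q\in\mathcal K),\qquad \big|\sigma(y)-\sqrt n\,\|\Pi y\|\big|\le C_0\sqrt n\,\|y\|_\infty.\tag{9}$$

Let $H_t=(I_s,J_s,g_{s,I_s})_{s\le t}$ be the transcript. Each of our opponents draws a hidden vector $\theta\in\mathbb R^n$ and computes $m_t=m_t(\theta,H_{t-1})$ with $\|m_t\|_\infty\le C$. It then gives $g_t$ independent $\pm1$ entries with mean $\sqrt{n/T}\,m_t$, which is possible because $T/n\to\infty$. Then

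$$\frac{\mathrm{Reg}(p)}{\sqrt{\rho T/2}}=\frac1{nT}\sum_tm_t^\top(q-q_t)+\mathrm{err}(q).\tag{10}$$

For fixed $q$, the error is a martingale with mean zero given $\theta$. By (9) and orthogonality of its increments, $\mathbb E\max_q|\mathrm{err}(q)|\le C_0/\sqrt n$.

Given $\theta$ and the learner's seed, the probability of $H_t$ is the product of

$$L_t:=\prod_{s\le t}\big(1+\sqrt{n/T}\,m_{s,I_s}g_{s,I_s}\big)\tag{11}$$

and a factor that does not involve $\theta$. As $L_t$ does not involve the seed, $\theta$ and $q_t$ are conditionally independent given $H_{t-1}$.

Fix $B>0$ and a positive function $\phi\in C^1[0,1]$, and write $\phi_t=\phi(t/T)$. We always take

$$m_t=\phi_t(y_t-b_t),\qquad y_t,b_t\in[-B,B]^n.$$

The offset $b_t$ is a function of $H_{t-1}$, and the target $y_t$ is a function of $(\theta,b_1,\dots,b_{t-1})$.

**Lemma 3.** *Suppose that $\sum_t\|y_{t+1}-y_t\|\le C\sqrt n$ for all $\theta$ and all offsets. If the learner is exposed, the opponent can choose the offsets so that*

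$$\sum_t\mathbb E\,m_t^\top(q_t-b_t)\le o(nT).$$

*Proof.* Let $\mathrm{clip}$ be the projection onto $[-B,B]^n$. In the shared game the opponent knows $H_{t-1}$ and takes $b_t=\mathrm{clip}(\mathbb E[q_t\mid H_{t-1}])$. Conditional independence and the optimality condition for projections make every summand nonpositive.

In the separate game, $\hat q_t=\sqrt{n/(2\rho)}\,(ne_{J_t}-\mathbf 1)$ is an unbiased estimate of $q_t$. Set $b_1=0$ and $b_{t+1}=\mathrm{clip}(b_t+\eta(\hat q_t-b_t))$. Then

$$2\eta(y_t-b_t)^\top(\hat q_t-b_t)\le\|b_t-y_t\|^2-\|b_{t+1}-y_t\|^2+C\eta^2n^3.$$

Multiply by $\phi_t$ and sum. The squared distances contribute at most $Cn$, because $\phi$ has bounded variation and the targets have path length $O(\sqrt n)$. The sum in the lemma is thus at most $Cn/\eta+C\eta n^3T$. With $\eta=1/(n\sqrt T)$, this is $Cn^2\sqrt T=o(nT)$. ∎

### A.6 Proof of Theorem 4(a) and (b)

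Fix $\epsilon>0$. Let $\pi$ be a smooth even density with variance one, support in some $[-B,B]$, and Fisher information less than $1+\epsilon$. Multiplying a Gaussian by the square of a wide smooth cutoff and rescaling gives such a density. Draw the $\theta_i$ independently from $\pi$, and take $y_t=\theta$.

Put $\hat\theta_t=\mathbb E[\theta\mid H_{t-1}]$ and $\Phi(s)=\int_0^s\phi^2$. We first show that, for large $n$ and any offsets,

$$\mathbb E\|\theta-\hat\theta_t\|^2\ge\frac n{(1+\epsilon)(1+\Phi(t/T))}.\tag{12}$$

This is the van Trees argument [5]. Let $\psi_i=\partial_{\theta_i}\log(\pi(\theta_i)L_{t-1})$, with the transcript held fixed. Integration by parts gives $\mathbb E(\hat\theta_{t,i}-\theta_i)\psi_i=1$. The derivatives of the logarithms of the factors in (11) are martingale differences given $\theta$, and each round contributes to exactly one $i$. Therefore

$$\sum_i\mathbb E\psi_i^2=n\int\frac{(\pi')^2}\pi+(1+o(1))\frac nT\sum_{s<t}\phi_s^2.$$

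The Cauchy–Schwarz inequality now gives (12).

Each value of $\theta$ defines an opponent, so we may choose the comparator as a function of $\theta$. Let $\bar m=\frac1T\sum_t\mathbb E[m_t\mid\theta]$. By the law of large numbers, $\mathbb E\,\mathrm{dist}(\theta/\sqrt n,\mathcal B)\to0$. Hence (9) gives $\mathbb E\sigma(\bar m)\ge\mathbb E\,\bar m^\top\theta-o(n)$. By (10), the learner's worst-case pseudo-regret, divided by $\sqrt{\rho T/2}$, is at least

$$\frac1{nT}\sum_t\phi_t\,\mathbb E(\theta-b_t)^\top(\theta-q_t)-o(1).\tag{13}$$

All error terms, here and below, are uniform over learners.

*Part (a).* Take $b_t=0$, so that the opponent ignores the draws. Conditional independence and (9) give

$$\mathbb E\theta^\top q_t=\mathbb E\hat\theta_t^\top q_t\le\big(n\,\mathbb E\|\hat\theta_t\|^2\big)^{1/2}+C\sqrt n.$$

Also, $\mathbb E\|\hat\theta_t\|^2=n-\mathbb E\|\theta-\hat\theta_t\|^2$. Apply (12), let $n\to\infty$, and then let $\epsilon\to0$. The bound (13) yields

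$$\int_0^1\phi\Big(1-\sqrt{\frac\Phi{1+\Phi}}\Big)\,ds.$$

Choose $\phi=w$ from (3). Then $\Phi\le v$ and $v/(1+v)=r^2$, so the integrand is at least $w(1-r)=c$. Letting $\delta\to0$ gives $\sqrt{2\log2-1}$.

*Part (b).* Take the offsets of Lemma 3. We have

$$(\theta-b_t)^\top(\theta-q_t)=\|\theta-b_t\|^2-(\theta-b_t)^\top(q_t-b_t),$$

and $\mathbb E\|\theta-b_t\|^2\ge\mathbb E\|\theta-\hat\theta_t\|^2$. In the same limits, (13) yields $\int_0^1\phi/(1+\Phi)$. For $0<\lambda<1$, the choice $\phi(s)=\sqrt\lambda/(1-\lambda s)$ makes the integrand equal to $\sqrt\lambda$. Let $\lambda\to1$. ∎

### A.7 Proof of Theorem 4(c)

**Construction.** Fix $\delta\in(0,1)$ and $\kappa\ge1$, and set $B=1/\delta$. Define

$$\tilde\sigma(x)=\max_{q\in\mathcal K\cap[-B,B]^n}\Big\{q^\top x-\frac\delta2\|q\|^2\Big\}.$$

This function is convex and satisfies $0\le\tilde\sigma\le\sigma$. Its gradient lies in $[-B,B]^n$ and is $1/\delta$-Lipschitz. For $Z\sim\mathsf N(0,I)$, let

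$$V(x,\tau)=\mathbb E\tilde\sigma(x+\tau Z),\qquad \tau_t=\sqrt{\delta^2+4(1-t/T)},\qquad V_t=V(\cdot,\tau_t).$$

Each $V_t$ is smooth, with $0\preceq\nabla^2V_t\preceq I/\delta$. Write $\Delta$ for the Laplacian in $x$. Gaussian integration by parts gives

$$\partial_\tau V=\mathbb E\,Z^\top\nabla\tilde\sigma(x+\tau Z)=\tau\Delta V,$$

and this derivative is $n/\delta$-Lipschitz in $\tau$. Since $\tau_{t-1}-\tau_t\le2/(T\tau_t)$, we obtain

$$V_{t-1}-V_t\le\frac2T\Delta V_t+\frac{Cn}{T^2}.\tag{14}$$

The opponent draws $\theta\sim\mathsf N(0,\delta^2I)$ and maintains a state $x_t\in\mathbb R^n$:

$$x_1=\theta,\qquad y_t=\nabla V_t(x_t),\qquad m_t=\kappa(y_t-b_t),\qquad x_{t+1}=x_t+m_t/T.$$

The Lipschitz bound on $\nabla\tilde\sigma$ gives $\|y_{t+1}-y_t\|\le C\sqrt n/T$. We may therefore take the offsets from Lemma 3.

**Decomposing the regret.** We have

$$m_t^\top q_t=m_t^\top y_t-\|m_t\|^2/\kappa+m_t^\top(q_t-b_t),$$

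and convexity gives $m_t^\top y_t/T\le V_t(x_{t+1})-V_t(x_t)$. Summing, and using (14) and Lemma 3, we find

$$\frac1T\,\mathbb E\max_{q\in\mathcal K}\sum_tm_t^\top(q-q_t)\ge\mathcal T_1+\mathcal T_2-o(n),\tag{15}$$

where

$$\mathcal T_1=\mathbb E\big[\sigma(x_{T+1}-\theta)-V_T(x_{T+1})+V_0(\theta)\big],\qquad \mathcal T_2=\frac1T\sum_t\mathbb E\Big[\frac{\|m_t\|^2}\kappa-2\Delta V_t(x_t)\Big].$$

**Bounding $\mathcal T_2$.** Fixing the transcript fixes the offsets. The map $\Gamma:\theta\mapsto x_{T+1}$ is then a composition of the maps $x\mapsto x+\kappa(\nabla V_t(x)-b_t)/T$. Each of these is injective, because $\nabla V_t$ is monotone. From $\log(1+a)\ge a-a^2/2$ for $a\ge0$, we get

$$\log\det\nabla\Gamma(\theta)\ge\frac\kappa T\sum_t\Delta V_t(x_t)-\frac{Cn}T.$$

Let $\mathbb P$ be the law of $(\theta,H_T)$, and let $\mathbb Q$ be its law when all entries of all $g_t$ are fair signs. Under $\mathbb Q$, the vector $\theta$ is independent of $H_T$. Writing $\varphi_s$ for the density of $\mathsf N(0,s^2I)$, a change of variables gives

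$$\mathbb E_{\mathbb Q}\frac{\varphi_\kappa(\Gamma(\theta))\det\nabla\Gamma(\theta)}{\varphi_\delta(\theta)}\le1.$$

By (4) and $\|x_{T+1}-\theta\|_\infty\le2\kappa B$, it follows that

$$\mathbb E_{\mathbb P}\log\det\nabla\Gamma\le D_{\rm kl}(\mathbb P\|\mathbb Q)+\mathbb E_{\mathbb P}\log\frac{\varphi_\delta(\theta)}{\varphi_\kappa(x_{T+1})}\le D_{\rm kl}(\mathbb P\|\mathbb Q)+n\Big(\log\frac\kappa\delta+5B^2\Big).$$

The likelihood ratio $d\mathbb P/d\mathbb Q$ is $L_T$. A sign with mean $a$ has divergence $a^2/2+O(a^4)$ from a fair sign, and $\|np_t-\mathbf 1\|_1\le C_0\sqrt n$. Hence

$$D_{\rm kl}(\mathbb P\|\mathbb Q)=\frac1{2T}\sum_t\mathbb E\|m_t\|^2+O\big(\sqrt n+n^2/T\big).$$

Combining these bounds and multiplying by $2/\kappa$ gives

$$\mathcal T_2\ge-\frac{2n}\kappa\Big(\log\frac\kappa\delta+5B^2\Big)-o(n).\tag{16}$$

**Bounding $\mathcal T_1$.** Subadditivity of $\sigma$ gives

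$$V_T(x_{T+1})\le\sigma(x_{T+1}-\theta)+\sigma(\theta)+\delta\,\mathbb E\sigma(Z).$$

By (9), $\mathbb E\sigma(Z)\le C_0n$. By Jensen's inequality, $\mathbb EV_0(\theta)\ge\mathbb E\tilde\sigma(2Z)$. Thus $\mathcal T_1\ge\mathbb E\tilde\sigma(2Z)-C_0\delta n$.

Let $Z'$ be $Z$ clipped to $[-B/2,B/2]^n$, and put $q=(1-\delta)\Pi Z'$. Then $\|q\|_\infty\le B$, and $\|q\|^2\le(1-\delta)n$ with probability tending to one. On that event

$$\sum_if\big(1+\sqrt{2\rho/n}\,q_i\big)=\rho\|q\|^2/n+O(n^{-1/2})\le\rho,$$

so $q\in\mathcal K$. Furthermore, $q^\top Z/n\to(1-\delta)\Pr(|Z_1|\le B/2)$ in probability. Since $\tilde\sigma\ge0$, we conclude that

$$\mathcal T_1/n\ge2(1-\delta)\Pr\big(|Z_1|\le1/(2\delta)\big)-C_0\delta-o(1).\tag{17}$$

Insert (15)–(17) into (10). Letting $n\to\infty$, then $\kappa\to\infty$, and finally $\delta\to0$ gives $\liminf\mathfrak R/\sqrt{\rho T/2}\ge2$. ∎
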